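# Volume and Commute Times, Not Spectral Gap, Govern Convex Averaging in Distributed Offline Dynamic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far gossip-style value iteration can be improved when the states of a discounted MDP are partitioned among $M$ machines and each machine backs up only its own states. The target is the accuracy $\varepsilon=\gamma^L/(1-\gamma)$ guaranteed by $L$ rounds of direct propagation.

For protocols that start from zero and merge value tables by convex combinations with scalar weights, the optimal round complexity on every connected graph is the *volume* of the largest depth-$L$ light cone, up to a factor of two and one round. The lower bound allows unlimited memory, unlimited local backups, and instance-dependent weights.

For gossip with a fixed irreducible reversible matrix, $\gamma\ge1/2$ and $\gamma^L\le e^{-3}$, making every table accurate takes $\Theta(\kappa L+t_{\rm hit}L\ln(1/\gamma))$ rounds. Here $t_{\rm hit}$ is the largest hitting time, and $\kappa\ge M$ is the largest return time or half commute time across an edge. With backup error $\delta\le1$, the worst-case error floor is exactly $\delta/(1-\gamma)$.

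These results replace the spectral bound of Shihab (2026), which in this model is loose on paths and fails by a factor of order $M$ on expanders. We also show that the best doubly stochastic schedule takes $\Theta(M\Delta^*L)$ rounds for $L\ge2$, where $\Delta^*$ is the least maximum degree of a spanning tree.

## 1 Introduction

When an offline dataset is split by state, a Bellman backup on one machine needs values maintained by other machines. Those values can be forwarded directly. Alternatively, every machine can keep a complete value table and average it with the tables of its neighbors. The second design is attractive because it needs only the standard consensus primitive.

Shihab (2026) compares these designs on the dependency graph $G$ induced by the data. Write $H=1/(1-\gamma)$. That paper shows that direct propagation reaches error $H\gamma^L+\delta H$ in $L$ rounds, and gives a locality lower bound on graphs of large diameter. For gossip fitted value iteration (gossip-FVI) with matrix $W$, it states an upper bound with an additional factor $1/\operatorname{gap}(W)$ in both the round count and the error floor. It attributes this factor to averaging, but proves no lower bound specific to averaging. We supply such lower bounds, together with algorithms that match them.

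**Thesis.** An averaged table is a mixture of backup histories, and each history visits one machine per round. The same mixture must serve every state in the table. It must therefore spend time everywhere that a Bellman dependency could lead, and faster mixing cannot remove that cost.

**Our results.** Throughout, $G$ is connected, tables start at zero, $\varepsilon=H\gamma^L$, and $\Lambda=\ln(H/\varepsilon)$. Round counts refer to exact backups unless $\delta$ appears.

*(i) Volume bound (Theorem 6).* Let $\operatorname{Vol}_L(G)=\max_v\sum_{r<L}|B(v,r)|$, where $B(v,r)$ is a ball in $G$. The optimal round count among convex averaging protocols with scalar weights satisfies
$$\tfrac12\operatorname{Vol}_L(G)\le T_{\rm avg}+1\le2\operatorname{Vol}_L(G).$$
Only the owner of a state has to output its value.

*(ii) Tight bounds for gossip-FVI (Theorems 8 and 9).* For irreducible reversible $W$, $\gamma\ge1/2$ and $\Lambda\ge3$, the number of rounds needed to make all tables accurate satisfies
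$$\max\{\kappa(L-1),\ t_{\rm hit}\Lambda/12\}\le T(W)\le\kappa L+3t_{\rm hit}\Lambda+1.$$
The error floor is at most $\delta H$ for every such $W$.

*(iii) Slowdown on individual instances (Theorem 12).* For every irreducible policy-evaluation instance with nonzero rewards, we compute the exact slowdown relative to direct propagation as $\gamma\to1$. For lazy symmetric irreducible $W$, it is at least $M$.

*(iv) Optimal weights (Theorems 13 and 14).* Every $G$ admits a fixed reversible matrix with $\kappa\le2(M-1)$. Double stochasticity is costly: for $L\ge2$, the best time-varying doubly stochastic schedule takes $\Theta(M\Delta^*L)$ rounds to make all tables accurate.

*(v) Signed weights (Theorem 16).* Suppose that the mixing steps preserve sums and do not increase Euclidean norm, and that the step sizes $\alpha_t$ lie in $(0,H]$. Reaching error $H/2$ then requires $\sum_t\alpha_t\ge MH/4$.

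**What this means.** Direct propagation pays for the height of the light cone, whereas convex averaging pays for its volume. Once $L$ is twice the diameter, the best averaging protocol takes $\Theta(ML)$ rounds on every graph. Up to a constant, this is the cost of passing a single table from machine to machine.

**What we do not claim.** The lower bounds concern the specified classes of algorithms. They do not cover coordinate-dependent weights, nonlinear merging, or momentum carried across Bellman steps. The upper bound in (i) stores several tables per machine. We take $\delta$ as given and do not study statistical error.

## 2 Related Work

**Distributed dynamic programming.** The closest work is Shihab (2026), whose model we use and whose Theorem 24 we correct and sharpen. The fact that a complete sweep of backups contracts the error in any order is classical (Bertsekas, 1982).

**Averaging in reinforcement learning and optimization.** Kar, Moura and Poor (2013) and Mathkar and Borkar (2013) combine reinforcement learning with consensus. It is known that averaging dilutes updates made by only a few machines. Ma et al. (2015) address this by adding updates, and Woo, Joshi and Chi (2023) by coordinate-dependent weights. Equilibrium seeking with partial information uses a similar combination of owned coordinates and averaged copies; see Bianchi and Grammatico (2022). We add matching graph-by-graph bounds, including one that optimizes over all convex averaging protocols.

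**Random walks and consensus.** Spectral analysis of gossip is standard (Boyd et al., 2006). Random-walk representations and hitting times appear in the study of stubborn agents (Ghaderi and Srikant, 2014) and resistance-weighted gossip (Can et al., 2019). Peng (2026) analyzes asynchronous Q-learning through hitting times of the behavior chain. In our setting the walk runs on machines, and its target moves along a Bellman dependency each time it is hit. Passing an iterate around a network as a token is also an established technique (Mao et al., 2018).

**Weight design and spanning trees.** Ghosh, Boyd and Saberi (2008) optimize total effective resistance. Our fixed weights come from applying the equivalence argument of Kiefer and Wolfowitz (1960) to a graph Laplacian. The result for time-varying weights uses the spanning-tree theorem of Win (1989) and an observation of Dénes (1959) on products of transpositions.

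## 3 Problem Setup

### 3.1 MDP, Ownership and Accuracy

Let $G$ be a connected graph on $M\ge2$ machines. Write $d(\cdot,\cdot)$ for its distance, $B(v,r)$ for the closed ball of radius $r$, and $N[v]=B(v,1)$.

An *instance on $G$* is a finite MDP with rewards in $[0,1]$ and discount $\gamma\in(0,1)$, together with an owner $o(s)$ for each state $s$. Two distinct machines are adjacent exactly when some transition joins their states. Let $\mathcal T$ be the Bellman optimality operator and $V^\star$ its fixed point.

A *table* is a real vector indexed by all states. Machine $j$ can perform the backup
$$(\mathcal B_jV)(s)=\begin{cases}(\mathcal TV)(s),&o(s)=j,\\ V(s),&o(s)\ne j.\end{cases}\tag{1}$$
A *$\delta$-backup* may add an arbitrary error of magnitude at most $\delta$ to each entry that it rewrites. The usual contraction argument gives
$$|(\mathcal TV)(s)-V^\star(s)|\le\gamma\max_{s':\,o(s')\in N[o(s)]}|V(s')-V^\star(s')|.\tag{2}$$

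Fix an integer $L\ge1$ and put
$$H=\frac1{1-\gamma},\qquad\varepsilon=H\gamma^L,\qquad\lambda=\ln\frac1\gamma,\qquad\Lambda=\lambda L.$$
For $\gamma\ge1/2$ we have $L=\Theta(H\Lambda)$.

### 3.2 Communication Model

**Definition 1 (Averaging protocol).** Every machine initially holds the zero table. A $T$-round protocol has $T+1$ local phases, separated by $T$ communication rounds.

- In a local phase, machine $j$ creates finitely many new tables. Each is either $\mathcal B_jV$ for a table $V$ that it holds, or a convex combination, with scalar weights, of tables that it holds.
- In a communication round, each machine sends any of its tables to its neighbors.

Finally, machine $j$ selects one of its tables, $\widehat V_j$. The protocol succeeds if $|\widehat V_{o(s)}(s)-V^\star(s)|\le\varepsilon$ for all $s$. All choices may be random and may depend on the entire instance. Let $T_{\rm avg}$ be the least $T$ for which success is possible on every instance on $G$.

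This class includes damping, repeated local updates, repeated gossip steps, pairwise gossip, and the use of stale tables. It also includes *gossip-FVI*:
$$V_j^{(0)}=0,\qquad V_j^{(t)}=\sum_kW_t(j,k)\,\mathcal B_kV_k^{(t-1)}.\tag{3}$$
Here $W_t$ is row-stochastic, and $W_t(j,k)=0$ unless $k\in N[j]$. When $W_t=W$, let $T(W)$ be the least $T$ such that $\max_j\|V_j^{(T)}-V^\star\|_\infty\le\varepsilon$ on every instance on $G$.

**Remark 2 (Entries that a machine does not own).** Shihab (2026) defines the local operator on owned states (Assumption 12) and applies it to complete tables (Algorithm 3). Equation (1) makes explicit that the remaining entries are left unchanged. If each machine could instead approximate the entire Bellman operator, it could run value iteration without communicating.

### 3.3 Graph Parameters

**Definition 3 (Light-cone volume).**
$$\operatorname{Vol}_L(G)=\max_v\sum_{r=0}^{L-1}|B(v,r)|=\max_v\sum_u\bigl(L-d(v,u)\bigr)_+.$$

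**Definition 4 (Hitting parameters).** Let $X_0,X_1,\ldots$ be the walk with irreducible transition matrix $W$ and stationary distribution $\pi$. Put $\tau_k=\min\{i\ge1:X_i=k\}$ and $h(j,k)=\mathbb E_j\tau_k$. Define
$$\kappa=\max_{j,\ k\in N[j]}\frac{h(j,k)+h(k,j)}2,\qquad t_{\rm hit}=\max_{j,k}h(j,k).$$

Both maxima include $j=k$. Since $h(k,k)=1/\pi_k$, we have $M\le\kappa\le t_{\rm hit}$.

## 4 Volume Lower Bound

### 4.1 A single hard instance

All our worst-case lower bounds use one instance $\mathcal I_G$. It has one action, deterministic transitions, and reward $1$ everywhere, so $V^\star\equiv H$. It is the disjoint union of the following gadgets.

- For every machine $k$, there is a *self-loop* owned by $k$.
- For every machine $v$ and ordered edge $(a,b)$, there is a *lasso*. Take a shortest path $v=v_0,\ldots,v_d=a$. A chain of $d$ states with owners $v_0,\ldots,v_{d-1}$ leads into a two-state cycle with owners $a,b$, entering at the state owned by $a$. When $v=a$, the lasso is just the cycle.

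The dependency graph is exactly $G$. The *itinerary* of a state is the sequence of owners along its trajectory. For the first state of a lasso, it is
$$v_0,\ldots,v_{d-1},a,b,a,b,\ldots.$$

For a word $w=x_1\cdots x_m$ of machines, write $\mathcal B_w=\mathcal B_{x_1}\circ\cdots\circ\mathcal B_{x_m}$. Let $n_s(w)$ be the length of the longest prefix of the itinerary of $s$ that is a subsequence of $w$.

**Lemma 5 (Errors count matched letters).** On $\mathcal I_G$, let $V=\mathbb E[\mathcal B_w0]$ for a finitely supported random word $w$. Then
$$H-V(s)=H\,\mathbb E\gamma^{n_s(w)}.$$
In particular, error at most $\varepsilon$ at $s$ requires $\mathbb E\,n_s(w)\ge L$.

*Proof.* Let $s^+$ be the successor of $s$. If $x=o(s)$, then for every table $U$,
$$H-(\mathcal B_xU)(s)=\gamma\bigl(H-U(s^+)\bigr),\qquad n_s(xw)=1+n_{s^+}(w).$$
If $x\ne o(s)$, then $(\mathcal B_xU)(s)=U(s)$ and $n_s(xw)=n_s(w)$. Induction on the word length gives $H-(\mathcal B_w0)(s)=H\gamma^{n_s(w)}$, and we take expectations. The last claim follows from Jensen's inequality $\mathbb E\gamma^n\ge\gamma^{\mathbb En}$. ∎

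On $\mathcal I_G$ each $\mathcal B_j$ is affine, so it commutes with convex combinations. In particular, unrolling (3) gives
$$V_j^{(T)}=\mathbb E[\mathcal B_{X_1\cdots X_T}0],\qquad X_0=j,\quad X_i\sim W_{T+1-i}(X_{i-1},\cdot).\tag{4}$$

### 4.2 The optimal averaging protocol

**Theorem 6 (Volume bound).** For every connected $G$, every $\gamma\in(0,1)$ and every $L\ge1$,
$$\tfrac12\operatorname{Vol}_L(G)\le T_{\rm avg}+1\le2\operatorname{Vol}_L(G).$$
The lower bound holds for every successful execution on $\mathcal I_G$. The schedule attaining the upper bound depends only on $G$ and $L$, and has error at most $\varepsilon+\delta H$ with $\delta$-backups.

*Proof. Lower bound.* Fix a successful $T$-round execution on $\mathcal I_G$, and number its phases $0,\ldots,T$. Every table held by $v$ in phase $t$ equals $\mathbb E[\mathcal B_w0]$ for a random word of the form
$$w=x_0^{m_0}x_1^{m_1}\cdots x_t^{m_t},\qquad x_0=v,\quad m_i\ge0.$$
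This follows by induction on the operations. A backup increases $m_0$ by one. A convex combination mixes the distributions. Receiving a table, or retaining it for the next phase, prepends the empty block $v^0$.

Fix $v$ and let $w$ represent its output. Let $Y_u$ be the number of maximal runs of the letter $u$ in $w$. Then $\sum_uY_u\le T+1$.

For each machine $u$, choose a neighbor $u'$. Let $s_u$ be the first state of the lasso from $v$ to $(u,u')$. A prefix of its itinerary of length $n>d(v,u)$ contains $\lceil(n-d(v,u))/2\rceil$ copies of $u$. They are separated by copies of $u'$, so they must be matched in different runs. Hence
$$n_{s_u}(w)\le d(v,u)+2Y_u.$$
Machine $v$ owns $s_u$, so Lemma 5 gives $2\,\mathbb EY_u\ge(L-d(v,u))_+$. The same random word serves every $u$. Summing over $u$ and maximizing over $v$ yields $2(T+1)\ge\operatorname{Vol}_L(G)$.

*Upper bound.* Each machine $v$ launches a token carrying the zero table. For $r=L-1,\ldots,0$, the token makes a closed depth-first tour of a spanning tree of $B(v,r)$, starting at $v$. Every machine on the tour backs up the token's table. The tour takes $2(|B(v,r)|-1)$ rounds, and all tokens travel simultaneously.

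The initial error is at most $H$. By Lemma 17 and induction, after the tour of radius $r$ the error on states owned in $B(v,r)$ is at most $H\gamma^{L-r}+\delta H$. At $r=0$ this is the required accuracy. The total number of rounds is at most $2\operatorname{Vol}_L(G)-2L$. ∎

**Remark 7 (Other initializations).** Suppose that the initial tables and all choices of the protocol are independent of the rewards. Run it on the transitions of $\mathcal I_G$, once with all rewards $1$ and once with all rewards $0$. The difference between the runs is the zero-initialized run on $\mathcal I_G$. Hence the worst-case lower bounds hold for any such initialization, with $\varepsilon/2$ in place of $\varepsilon$.

## 5 Commute-Time Bounds for Gossip-FVI

Throughout this section, $W$ is fixed, irreducible and reversible. This includes every irreducible symmetric stochastic matrix. Aperiodicity is not needed.

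### 5.1 Upper bound and error floor

**Theorem 8 (Upper bound).** On every instance, gossip-FVI with $\delta$-backups satisfies
$$\max_j\|V_j^{(T)}-V^\star\|_\infty\le5H\exp\!\left(-\frac{T}{\kappa/\lambda+2t_{\rm hit}}\right)+\delta H.$$
If $\Lambda\ge3$, the error is at most $\varepsilon+\delta H$ for every $T\ge\kappa L+3t_{\rm hit}\Lambda$. For $\delta\le1$, the floor $\delta H$ is attained.

*Proof.* Lemma 19 supplies numbers $\phi_k\in[0,t_{\rm hit}/2]$ such that
$$h(k,u)\le\kappa+\phi_u-\phi_k\qquad(u\in N[k]).\tag{5}$$
Set
$$\beta=\min\Bigl\{\frac\lambda\kappa,\frac1{t_{\rm hit}}\Bigr\},\qquad\theta=\frac\beta{1+\beta t_{\rm hit}},\qquad A_k=e^{\beta(t_{\rm hit}/2-\phi_k)},\qquad m(j,k)=\mathbb E_je^{\theta\tau_k}.$$
By Lemma 20, $1\le m(j,k)\le e^{\beta h(j,k)}$. Combining this with (5) and $\beta\kappa\le\lambda$ gives
$$\gamma A_u\,m(k,u)\le A_k\qquad(u\in N[k]).\tag{6}$$
Conditioning on the first step of the walk gives
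$$W_{jk}+\sum_{i\ne k}W_{ji}\,m(i,k)=e^{-\theta}m(j,k).\tag{7}$$

We claim that, for all $j$ and all states $s$, with $k=o(s)$,
$$|V_j^{(t)}(s)-V^\star(s)|\le He^{-\theta t}A_k\,m(j,k)+\delta H.\tag{8}$$
This holds at $t=0$ because $A_km(j,k)\ge1$. Suppose that it holds at time $t$. By (2) and (6), the entry for $s$ written by machine $k$ has error at most
$$\delta+\gamma\Bigl(He^{-\theta t}\max_{u\in N[k]}A_u\,m(k,u)+\delta H\Bigr)\le He^{-\theta t}A_k+\delta H.$$
Every other machine leaves its entry for $s$ unchanged. Averaging with row $j$ of $W$ and applying (7) proves (8) at time $t+1$.

Now $A_km(j,k)\le e^{3\beta t_{\rm hit}/2}<5$, and $1/\theta=1/\beta+t_{\rm hit}\le\kappa/\lambda+2t_{\rm hit}$. This proves the first assertion.

The first term in (8) is at most $\varepsilon$ once $t\ge(\Lambda+\tfrac32\beta t_{\rm hit})/\theta$. For $\Lambda\ge3$,
$$\bigl(\Lambda+\tfrac32\beta t_{\rm hit}\bigr)\bigl(1/\beta+t_{\rm hit}\bigr)\le\Lambda/\beta+t_{\rm hit}\Lambda+3t_{\rm hit}\le\kappa L+3t_{\rm hit}\Lambda.$$

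Finally, subtract $\delta$ in every backup on $\mathcal I_G$. This is the exact iteration for rewards $1-\delta$, so it converges to $(1-\delta)H$. ∎

### 5.2 Matching lower bound

**Theorem 9 (Lower bound).** Suppose that $\sum_j\pi_jV_j^{(T)}$ has sup-norm error at most $\varepsilon$ on $\mathcal I_G$. Then
$$T\ge\max\{ML,\ \kappa(L-1)\}.$$
If also $\gamma\ge1/2$ and $\Lambda\ge3$, then $T\ge t_{\rm hit}\Lambda/12$. In particular, these bounds hold for $T(W)$.

*Proof.* By (4), the averaged table is represented by $w=X_1\cdots X_T$ for a stationary walk. We continue this walk beyond time $T$.

*Return times.* At the self-loop owned by $k$, we have $\mathbb En_s(w)=T\pi_k$. Lemma 5 gives
$$T\ge L\max_kh(k,k)\ge ML.\tag{9}$$

*Commute times.* Take a state with itinerary $a,b,a,b,\ldots$. Let $J$ count the times $i\in\{1,\ldots,T\}$ at which $X_i=a$ and the walk reaches $b$ before returning to $a$. Each matched pair $a,b$ supplies a different such time, namely the last visit to $a$ before the matched $b$. Thus $n_s(w)\le2J+1$.

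By Lemma 18(a), $\mathbb EJ=T/(h(a,b)+h(b,a))$. Lemma 5 therefore gives
$$T\ge\frac{h(a,b)+h(b,a)}2\,(L-1).$$
Together with (9), this proves the first assertion.

*Hitting times.* If $t_{\rm hit}\le4\max_kh(k,k)$, the second assertion follows from (9) and $L\ge\Lambda$. Otherwise $t_{\rm hit}>8$, and it is attained by two distinct machines. Lemma 19 then gives a machine $k$ with
$$\sum_{j\ne k}\pi_jh(j,k)\ge t_{\rm hit}/2.$$

Delete row and column $k$ of $W$ to obtain $Q$. This matrix is self-adjoint for the inner product weighted by $\pi$, and its eigenvalues $q_i$ lie in $(-1,1)$. Let $p_i$ be the squared coefficients of $\mathbf1$ in an orthonormal eigenbasis, so that $\sum_ip_i\le1$.

The matrix $(I-Q)^{-1}$ is nonnegative and has row sums $h(j,k)$. Consequently,
$$\frac1{1-q_i}\le t_{\rm hit}\quad\text{for all }i,\qquad\sum_i\frac{p_i}{1-q_i}\ge\frac{t_{\rm hit}}2.$$
Indices with $1/(1-q_i)<t_{\rm hit}/4$ contribute at most $t_{\rm hit}/4$ to this sum. So the indices with $q_i\ge1-4/t_{\rm hit}$ have total weight at least $1/4$.

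Let $n$ be the even member of $\{T-1,T\}$. Then
$$\Pr(X_1,\ldots,X_T\ne k)\ge\langle\mathbf1,Q^n\mathbf1\rangle_\pi=\sum_ip_iq_i^n\ge\tfrac14\bigl(1-4/t_{\rm hit}\bigr)^T\ge\tfrac14e^{-6T/t_{\rm hit}}.$$
The last step uses $1-x\ge e^{-3x/2}$ on $[0,1/2]$. On this event, no letter is matched for the self-loop at $k$. Lemma 5 gives $e^{-\Lambda}\ge\frac14e^{-6T/t_{\rm hit}}$, and hence
$$T\ge t_{\rm hit}(\Lambda-\ln4)/6\ge t_{\rm hit}\Lambda/12.\qquad∎$$

**Corollary 10 (Round complexity of gossip-FVI).** For $\gamma\ge1/2$ and $\Lambda\ge3$,
$$T(W)=\Theta(\kappa L+t_{\rm hit}\Lambda),$$
with absolute constants. For fixed $G$ and $W$, the ratio $T(W)/L$ tends to $\kappa$ as $\gamma\to1$ subject to $\Lambda\ge3$.

*Proof.* Combine Theorems 8 and 9, noting that $L\ge3/\lambda>4$ and $\Lambda/L=\lambda$. ∎

**Corollary 11 (What the spectral gap determines).** Let $W$ be symmetric with spectral gap $g$, and let $\gamma\ge1/2$ and $\Lambda\ge3$. Then
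$$T(W)=\Omega(ML+\Lambda/g)\qquad\text{and}\qquad T(W)=O(ML/g).$$
For every $M\ge2$ and $g\in(0,1]$, some graph and matrix attain the upper bound.

*Proof.* Lemma 19 gives $1/g\le t_{\rm hit}\le2M/g$, and we have $M\le\kappa\le t_{\rm hit}$. On the complete graph, $W=(1-g)I+g\mathbf1\mathbf1^\top/M$ has gap $g$ and $\kappa=M/g$. ∎

Theorem 24 of Shihab (2026) asserts $O(L/g)$ rounds, which is therefore impossible for (1). Its supporting lemma treats a local backup as a $\gamma$-contraction of the whole table. For a direct check, take $W=\mathbf1\mathbf1^\top/M$, which has gap $1$. The error at a self-loop is exactly $H(1-1/(MH))^T$.

### 5.3 Slowdown on individual instances

The factor $M$ is not peculiar to $\mathcal I_G$. Fix a single-action instance with irreducible transition matrix $P$, stationary distribution $\mu$, and average reward $\bar r>0$. Define
$$f_{jk}=\sum_{o(s)=j,\ o(s')=k}\mu(s)P(s,s'),\qquad\kappa_P=\sum_{j,k}f_{jk}\,h(j,k).$$
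Thus $f_{jk}$ is the long-run fraction of transitions that go from machine $j$ to machine $k$.

**Theorem 12 (Exact slowdown for a fixed policy).** Fix $x>0$ and let $T=\lfloor xH\rfloor$. As $\gamma\to1$, for all $j$ and $s$,
$$\frac{V^\star(s)-V_j^{(T)}(s)}H\to\bar r\,e^{-x/\kappa_P},\qquad\frac{V^\star(s)-(\mathcal T^T0)(s)}H\to\bar r\,e^{-x}.$$
Moreover, $\kappa_P\le\kappa$. If $W$ is symmetric and lazy, meaning $W_{jj}\ge1/2$ for all $j$, then $\kappa_P\ge M$.

*Proof.* Run a $P$-chain $S_0=s,S_1,\ldots$ and an independent $W$-walk from $j$. Put
$$\sigma_0=0,\qquad\sigma_{n+1}=\min\{i>\sigma_n:X_i=o(S_n)\},\qquad n_T=\max\{n:\sigma_n\le T\}.$$
With $k=o(s)$, the errors $E_j^{(t)}=V^\star-V_j^{(t)}$ obey
$$E_j^{(t+1)}(s)=\sum_{i\ne k}W_{ji}E_i^{(t)}(s)+\gamma W_{jk}\sum_{s'}P(s,s')E_k^{(t)}(s').$$
Conditioning on the first step and using induction gives $E_j^{(T)}(s)=\mathbb E[\gamma^{n_T}V^\star(S_{n_T})]$.

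Conditionally on $(S_n)$, the increments $\sigma_{n+1}-\sigma_n$ for $n\ge1$ are independent. They have means $h(o(S_{n-1}),o(S_n))$ and uniformly bounded variances. Kolmogorov's strong law and the ergodic theorem give $\sigma_n/n\to\kappa_P$ almost surely. Hence $n_T/T\to1/\kappa_P$.

These chains do not depend on $\gamma$. Also $V^\star/H\to\bar r\mathbf1$, since $P$ is irreducible. Bounded convergence proves the first limit. The second follows from $V^\star-\mathcal T^T0=\gamma^TP^TV^\star$.

The two marginals of $f$ agree. Averaging identity (11) of Lemma 19 against $f$ therefore gives
$$\kappa_P=\sum_{j,k}f_{jk}\,\frac{h(j,k)+h(k,j)}2\le\kappa.$$
For lazy symmetric $W$, we have $h(j,j)=M$ and $\Pr_j(\tau_k<\tau_j)\le1/2$ for $k\ne j$. By Lemma 18(a), every half commute time is then at least $M$. ∎

## 6 Optimal Mixing Weights

### 6.1 Fixed reversible weights

Theorem 8 shows that gossip-FVI reaches the correct fixed point without double stochasticity. This freedom makes $\kappa$ essentially independent of the topology.

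**Theorem 13 (Weights maximizing the spanning-tree count).** Every connected $G$ supports an irreducible reversible $W$ with
$$\kappa\le2(M-1),\qquad t_{\rm hit}\le2(M-1)\operatorname{diam}(G).$$
If $\operatorname{diam}(G)\le1/\lambda$ and $\Lambda\ge3$, then $T(W)\le8ML$, whereas $T_{\rm avg}+1\ge ML/3$.

*Proof.* For nonnegative edge weights $c$, let $Z(c)=\sum_F\prod_{e\in F}c_e$, where $F$ ranges over spanning trees. Choose $c$ to maximize $Z$ subject to $\sum_ec_e=1$. Its support is connected because $Z(c)>0$.

By Lemma 18(c), $\partial_e\ln Z=R_c(e)$, the effective resistance between the endpoints of $e$. Since $Z$ is homogeneous of degree $M-1$, we have $\sum_ec_eR_c(e)=M-1$. The derivative of $\ln Z$ from $c$ toward the unit mass on $e$ is thus $R_c(e)-(M-1)$. Maximality gives $R_c(e)\le M-1$ for every edge, including those with $c_e=0$.

Set $W_{jk}=c_{jk}/\sum_ic_{ji}$. By Lemma 18(b), every edge has commute time at most $2(M-1)$. A return time is at most the commute time of any incident edge, so $\kappa\le2(M-1)$. Adding hitting times along shortest paths bounds $t_{\rm hit}$.

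Under the additional hypotheses, $\Lambda\operatorname{diam}(G)\le L$, so Theorem 8 gives $T(W)\le8ML$. Also $L\ge3\operatorname{diam}(G)$, so $\operatorname{Vol}_L(G)\ge2ML/3$. Theorem 6 finishes the proof. ∎

In this regime, one table per machine and one fixed matrix are optimal among all averaging protocols, up to a constant.

### 6.2 Doubly stochastic schedules

Let $\Delta^*$ be the least maximum degree of a spanning tree of $G$. Let $T_{\rm ds}$ be the least $T$ for which some doubly stochastic sequence $W_1,\ldots,W_T$ in (3) makes every table $\varepsilon$-accurate on every instance.

We use the following theorem of Win (1989). *Let $k\ge3$. If $G$ is connected and $G-A$ has at most $(k-2)|A|+2$ components for every vertex set $A$, then $G$ has a spanning tree of maximum degree at most $k$.*

**Theorem 14 (Cost of double stochasticity).** For every connected $G$, every $\gamma\in(0,1)$ and every $L\ge1$,
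$$\tfrac15M\Delta^*(L-1)\le T_{\rm ds}\le M\Delta^*L.$$
The lower bound holds even if only the mean table must be accurate and the schedule depends on the instance. The upper bound uses symmetric matrices.

*Proof. Lower bound.* On $\mathcal I_G$, the mean table is represented by the walk (4) with $X_0$ uniform. Double stochasticity makes every $X_i$ uniform. The self-loops give $T\ge ML$, which suffices when $\Delta^*\le5$.

Otherwise, apply Win's theorem with $k=\Delta^*-1$. There is a set $A$ such that $G-A$ has more than $(\Delta^*-3)|A|+2$ components. The set $A$ is nonempty because $G$ is connected.

For each component $K$, let $J_K$ count the times $1\le i<T$ with $X_i\in A$ and $X_{i+1}\in K$. Then
$$\sum_K\mathbb EJ_K\le T|A|/M.$$
Choose an edge $(a,b)$ with $a\in A$ and $b\in K$, and a state $s$ with itinerary $a,b,a,b,\ldots$. Each matched pair $a,b$ requires a separate entry into $K$, and every entry comes from $A$. Hence $n_s(w)\le2J_K+1$, and Lemma 5 gives $\mathbb EJ_K\ge(L-1)/2$. Summing over components,
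$$T\ge\tfrac12M(\Delta^*-3)(L-1)\ge\tfrac15M\Delta^*(L-1).$$

*Upper bound.* Partition the edges of an optimal spanning tree into $\Delta^*$ matchings. Cycle through the matchings, letting matched machines swap tables. Each step is a symmetric permutation matrix.

One period is a product of all the transpositions along tree edges, each used once. This product is an $M$-cycle (Dénes, 1959). Indeed, the cycles of a partial product are the components of the edges used so far, and each further tree edge merges two of them.

Consequently, every table is backed up by every machine during any $M$ consecutive periods. By Lemma 17, $ML$ periods suffice. ∎

Time variation is necessary to attain this bound with symmetric matrices.

**Proposition 15 (Fixed symmetric weights on the wheel).** Let $G$ consist of a hub joined to every vertex of a cycle of length $n=M-1\ge9$. Then $T_{\rm ds}\le2ML$, but every irreducible symmetric $W$ has
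$$T(W)\ge M\sqrt{M-1}\,(L-1)/12.$$

*Proof.* The wheel has a Hamiltonian path, so $\Delta^*=2$.

Put $r=\lceil\sqrt n\rceil$, so that $2r\le n$. The spoke weights sum to at most $1$. Some arc of $2r-1$ rim vertices therefore has total spoke weight at most $2r/n$. Let $u$ be its center.

Define $F=0$ at the hub and $F(x)=(1-d_{\rm rim}(x,u)/r)_+$ on the rim. With conductances $W_{jk}$, its energy is at most $2r/r^2+2r/n\le6/\sqrt n$. By Lemma 18(b), the commute time between $u$ and the hub is at least $M\sqrt n/6$. Apply Theorem 9. ∎

## 7 Extension to Signed Weights

A common acceleration applies a Chebyshev polynomial of $W$ between backups. Such polynomials can have negative entries, so Definition 1 does not cover them. Consider instead
$$V_j^{(t)}=\sum_kW_t(j,k)\Bigl[V_k^{(t-1)}+\alpha_t\bigl(\mathcal B_kV_k^{(t-1)}-V_k^{(t-1)}\bigr)\Bigr],\qquad V_j^{(0)}=0.\tag{10}$$

**Theorem 16 (Signed mixing).** Suppose that the real matrices $W_t$ satisfy $\mathbf1^\top W_t=\mathbf1^\top$ and $\|W_t\|_2\le1$, and that $0<\alpha_t\le H$. No support condition is imposed. If the mean table has error at most $H/2$ on $\mathcal I_G$ after $T$ steps of (10), then
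$$\sum_{t=1}^T\alpha_t\ge MH/4.$$

*Proof.* We use an energy argument, in the spirit of the lower bound of Regev and Schiff (2008) for search with a faulty oracle. Let $s$ be the self-loop at machine $k$, and let $x_t\in\mathbb R^M$ have entries $V_j^{(t)}(s)/H$. Put $b_t=\alpha_t/H\le1$ and $d_t=b_t(1-x_{t-1}(k))$. Then $x_t=W_t(x_{t-1}+d_te_k)$, so
$$\|x_t\|_2^2-\|x_{t-1}\|_2^2\le2d_t(1-d_t/b_t)+d_t^2\le2d_t-d_t^2/b_t.$$
Let $D=\sum_td_t=\mathbf1^\top x_T$ and $b=\sum_tb_t$. Summing and applying Cauchy–Schwarz gives
$$0\le\|x_T\|_2^2\le2D-D^2/b.$$
Hence $D\le2b$. Accuracy at $s$ requires $D\ge M/2$, so $b\ge M/4$. ∎

The theorem covers every polynomial $p(W)$ of a symmetric stochastic $W$ with $p(1)=1$ and $|p|\le1$ on its spectrum. With unit step sizes, such a method needs $MH/4$ Bellman steps, however much gossip separates them.

When $M\le H$, the bound is tight up to a constant. Exact averaging with $\alpha_t=M$ turns (10) into ordinary value iteration, which halves the error in $O(H)$ steps.

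## 8 Implications for Canonical Graph Families

Assume $\gamma\ge1/2$ and $\Lambda\ge3$. Use the lazy Metropolis weights $W_{jk}=1/(2\max\{\deg j,\deg k\})$ on edges, as in Shihab (2026). On bounded-degree graphs every edge has resistance $\Theta(1)$, so $\kappa=\Theta(M)$. The largest resistance is $\Theta(M)$ on a path, $\Theta(\log M)$ on a square grid, and $\Theta(1)$ on an expander. On a star, each edge has resistance $2(M-1)$. Corollary 10 and Theorem 6 give the following orders of growth.

| Graph | Bound stated by Shihab (2026) | Actual $T(W)$ | Best averaging protocol (owners' entries) |
|---|---|---|---|
| Path or ring | $M^2H\Lambda$ | $(MH+M^2)\Lambda$ | $L\min\{L,M\}$ |
| Square grid | $MH\Lambda$ | $(MH+M\log M)\Lambda$ | $L\min\{L^2,M\}$ |
| Bounded-degree expander | $H\Lambda$ | $MH\Lambda$ | $ML$, if $L\ge2\operatorname{diam}(G)$ |
| Star | $MH\Lambda$ | $M^2H\Lambda$ | $ML$ |

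For $H\ge M$, gossip-FVI on a path is as fast as on an expander, up to a constant.

**Comparison with reported experiments.** For $M=64$, Table 1 of Shihab (2026) gives ratios of gossip rounds to direct-propagation rounds of about 72 on the expander, 82 on the grid and 140 on the ring. On the star the ratio exceeds 364. All four ratios exceed $M$. The star is also slower than the ring, although its spectral gap is three times larger.

Commute times give the observed order: $\kappa=126$ on that ring and $\kappa=4032$ on that star. This agreement is qualitative. We have not rerun the experiments, and Theorem 12 is a limit statement for a fixed policy.

## 9 Discussion

**Error floors.** Averaging delays backups without amplifying their errors. Along each history, successive errors affecting an entry are discounted by successive powers of $\gamma$. Gossip-FVI therefore has the same worst-case floor as direct propagation.

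**Why scalar linear merging matters.** Coordinate-dependent weights can copy each entry from its owner, which is direct propagation. A nonlinear merge can achieve the same effect without knowing the owners. With exact backups, replace the average in (3) by a coordinatewise maximum over $N[j]$. Induction gives
$$(\mathcal T^t0)(s)\le V_j^{(t)}(s)\le V^\star(s)\qquad\text{whenever }o(s)\in N[j].$$
So $L$ rounds suffice for the owners. The volume bound cannot extend to either of these classes.

**Limitations.** The two-sided bound for a fixed matrix assumes reversibility. Theorem 16 does not cover auxiliary momentum variables that persist across backups. We also assume a single owner for each state. Replicated data would lead to hitting times of sets of machines.

## 10 Conclusion

With partitioned states and scalar weights, the optimal cost of convex averaging is the volume of the Bellman light cone. For a fixed reversible gossip matrix at long horizons, each round of direct propagation costs $\kappa$ rounds in the worst case, where $\kappa$ is set by return times and edge commute times. Suitable weights bring $\kappa$ below $2M$ on every connected graph, and no weights bring it below $M$.

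## Appendix A: Auxiliary Lemmas

**Lemma 17 (Sweeps).** Let $A\subseteq A'$ be sets of machines with $N[j]\subseteq A'$ for all $j\in A$. Suppose that a table has error at most $x+\delta H$ on states owned in $A'$, where $x\ge0$. Apply any sequence of $\delta$-backups by machines in $A$, with each appearing at least once. The resulting error on states owned in $A$ is at most $\gamma x+\delta H$.

*Proof.* By (2), each backup writes entries with error at most $\gamma(x+\delta H)+\delta=\gamma x+\delta H$. In particular, it preserves the hypothesis. Every state owned in $A$ is rewritten at least once. ∎

**Lemma 18 (Classical identities).** The following facts are standard; see Aldous and Fill (2002, Chapters 2–3) and Lyons and Peres (2016, Chapters 2 and 4).

(a) For an irreducible finite chain, $h(j,j)=1/\pi_j$. For $j\ne k$,
$$\pi_j\Pr\nolimits_j(\tau_k<\tau_j)=\frac1{h(j,k)+h(k,j)}.$$

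(b) Let $c$ be symmetric and nonnegative with connected support, with loops allowed. For $W_{jk}=c_{jk}/\sum_ic_{ji}$ and $j\ne k$,
$$h(j,k)+h(k,j)=\Bigl(\sum_{x,y}c_{xy}\Bigr)R_c(j,k).$$
Here $1/R_c(j,k)$ is the minimum of the energy $\sum_{\{x,y\}}c_{xy}(F(x)-F(y))^2$ over functions with $F(j)=1$ and $F(k)=0$.

(c) If the spanning-tree polynomial satisfies $Z(c)>0$, then $\partial_e\ln Z(c)=R_c(e)$ for every edge $e$. This is the derivative of the determinant in the matrix-tree theorem, and it remains valid when $c_e=0$.

The next lemma contains the potential form of the cycle-reversal identity of Coppersmith, Tetali and Winkler (1993).

**Lemma 19 (Hitting-time potential).** Let $W$ be irreducible and reversible, and put $\phi_k=\frac12\sum_{j\ne k}\pi_jh(j,k)\in[0,t_{\rm hit}/2]$. Then
$$h(j,k)=\frac{h(j,k)+h(k,j)}2+\phi_k-\phi_j.\tag{11}$$
For $j\ne k$, we have $h(j,k)\le4\max_i\phi_i$. If $W$ is symmetric with gap $g$, then $1/g\le t_{\rm hit}\le2M/g$.

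*Proof.* Let $\psi_1=\mathbf1,\psi_2,\ldots,\psi_M$ be a $\pi$-orthonormal eigenbasis of $W$, with eigenvalues $\rho_i$. The matrix
$$\Gamma_{jk}=\sum_{i\ge2}\frac{\psi_i(j)\psi_i(k)}{1-\rho_i}$$
is symmetric and positive semidefinite. It satisfies $\sum_j\pi_j\Gamma_{jk}=0$ and $(I-W)\Gamma_{\cdot k}=e_k/\pi_k-\mathbf1$.

The function $j\mapsto\Gamma_{kk}-\Gamma_{jk}$ vanishes at $k$ and solves the first-step equations for hitting $k$. It therefore equals $h(j,k)$ for $j\ne k$. Averaging against $\pi$ gives $\Gamma_{kk}=2\phi_k$. Symmetry of $\Gamma$ proves (11), and $|\Gamma_{jk}|\le\max_i\Gamma_{ii}$ proves the second assertion.

For symmetric $W$, we have $\sum_i\psi_i(k)^2=M$, so $\Gamma_{kk}\le M/g$. Also $h(k,k)=M\le2M/g$, because $g\le2$. Hence $t_{\rm hit}\le2M/g$. Finally,
$$t_{\rm hit}\ge\sum_k\pi_k\Gamma_{kk}=\sum_{i\ge2}\frac1{1-\rho_i}\ge\frac1g.\qquad∎$$

The last lemma is a discrete version of the exponential-moment argument of Khasminskii (1959).

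**Lemma 20 (Exponential moments).** Let $W$ be irreducible, $\beta>0$, and $\theta=\beta/(1+\beta t_{\rm hit})$. Then $\mathbb E_je^{\theta\tau_k}\le1+\beta h(j,k)$ for all $j,k$.

*Proof.* For every integer $n\ge1$,
$$e^{\theta n}=1+(1-e^{-\theta})\sum_{i=0}^{n-1}e^{\theta(n-i)}\le1+\theta\sum_{i=0}^{n-1}e^{\theta(n-i)}.$$
Fix an integer $K\ge1$ and put $m_j=\mathbb E_je^{\theta\min\{\tau_k,K\}}$. Apply the inequality with $n=\min\{\tau_k,K\}$, noting that $n-i\le\min\{\tau_k-i,K\}$. The Markov property on the event $\{\tau_k>i\}$ gives
$$m_j\le1+\theta\,h(j,k)\max_um_u.$$
Thus $\max_um_u\le1/(1-\theta t_{\rm hit})=\beta/\theta$, and so $m_j\le1+\beta h(j,k)$. Let $K\to\infty$. ∎

## References

- D. Aldous and J. A. Fill. *Reversible Markov Chains and Random Walks on Graphs.* Unfinished monograph, 2002.
- D. P. Bertsekas. Distributed dynamic programming. *IEEE Transactions on Automatic Control*, 1982.
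- M. Bianchi and S. Grammatico. The END: Estimation network design for efficient distributed equilibrium seeking. arXiv:2208.11377, 2022.
- S. Boyd, A. Ghosh, B. Prabhakar and D. Shah. Randomized gossip algorithms. *IEEE Transactions on Information Theory*, 2006.
- B. Can, S. Soori, N. S. Aybat, M. Mehri Dehnavi and M. Gürbüzbalaban. Randomized gossiping with effective resistance weights: Performance guarantees and applications. arXiv:1907.13110, 2019.
- D. Coppersmith, P. Tetali and P. Winkler. Collisions among random walks on a graph. *SIAM Journal on Discrete Mathematics*, 1993.
- J. Dénes. The representation of a permutation as the product of a minimal number of transpositions, and its connection with the theory of graphs. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences*, 1959.
- J. Ghaderi and R. Srikant. Opinion dynamics in social networks with stubborn agents: Equilibrium and convergence rate. *Automatica*, 2014.
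- A. Ghosh, S. Boyd and A. Saberi. Minimizing effective resistance of a graph. *SIAM Review*, 2008.
- S. Kar, J. M. F. Moura and H. V. Poor. QD-learning: A collaborative distributed strategy for multi-agent reinforcement learning through consensus + innovations. *IEEE Transactions on Signal Processing*, 2013.
- R. Z. Khasminskii. On positive solutions of the equation $\mathfrak Au+Vu=0$. *Theory of Probability and Its Applications*, 1959.
- J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.
- R. Lyons and Y. Peres. *Probability on Trees and Networks.* Cambridge University Press, 2016.
- C. Ma, V. Smith, M. Jaggi, M. I. Jordan, P. Richtárik and M. Takáč. Adding vs. averaging in distributed primal-dual optimization. *ICML*, 2015.
- X. Mao, K. Yuan, Y. Hu, Y. Gu, A. H. Sayed and W. Yin. Walkman: A communication-efficient random-walk algorithm for decentralized optimization. arXiv:1804.06568, 2018.
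- A. S. Mathkar and V. S. Borkar. Distributed reinforcement learning via gossip. arXiv:1310.7610, 2013.
- Y. Peng. Hitting-time bounds for asynchronous Q-learning. arXiv:2610.13901, 2026.
- O. Regev and L. Schiff. Impossibility of a quantum speed-up with a faulty oracle. *ICALP*, 2008.
- I. F. Shihab. Locality, not spectral mixing, governs direct propagation in distributed offline dynamic programming. arXiv:2604.18615, 2026.
- S. Win. On a connection between the existence of $k$-trees and the toughness of a graph. *Graphs and Combinatorics*, 1989.
- J. Woo, G. Joshi and Y. Chi. The blessing of heterogeneity in federated Q-learning: Linear speedup and beyond. *ICML*, 2023.
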